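# The Price of Independent Sampling in Hypervolume Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator fine-tuned for expected hypervolume draws its candidates independently, whereas a search procedure can place them jointly. The general bound on the resulting loss is the correlation gap: $n$ independent samples retain a fraction $1-1/e$ of the best $n$-point hypervolume. We show that this loss vanishes as the number $M$ of objectives grows, uniformly in $n$. The result covers every Pareto front assembled from pieces with $o(M/\log M)$ constraints and curvature $o(M)$, and the curvature condition is sharp. On linear, spherical and all other $\ell_s$ fronts with fixed $s\ge1$, the worst relative loss is $\Theta(\log^2M/M)$. The proof uses a correlation inequality for random subsets of fixed size. Finally, under smoothness assumptions on the front and the pretrained model, the optimal fine-tuned generator asymptotically matches every inference-time search procedure with the same KL budget.

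## 1 Introduction

Multi-objective design calls for candidates that complement one another. Evolutionary algorithms and inference-time search obtain them by choosing each candidate in view of the others. Guevara et al. (2026) propose an amortized alternative, Hypervolume Fine-Tuning (HVFT). It trains one generator to maximize the expected hypervolume of $n$ independent samples. They prove that this objective is concave and that exact HVFT converges to its KL-regularized maximizer.

This guarantee compares HVFT only with other independent samplers. Independent samples can collide and leave gaps, and no amount of training lets them coordinate. In the worst case they lose a fraction $1/e$ of the hypervolume. We therefore ask:

> *How much hypervolume must a generator give up because its samples are independent?*

With many objectives and a moderately smooth front, it gives up almost none. The mechanism comes from the marginal hypervolume reward that drives HVFT. This reward is convex in each objective separately, so uncorrelated centered noise cannot lower it on average. Relative noise of size $\beta$ makes two copies of a candidate dominate nearly disjoint regions once $\beta\gg1/M$. The noise needed is so small that a smooth front can absorb it cheaply. Each point of an optimal set can thus be replaced by a cloud in which repeated draws are not wasted.

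The paper makes three contributions:

- We prove that independent sampling attains a $1-o(1)$ fraction of the optimal hypervolume on a broad class of fronts, for every set size (Theorem 1).
- We determine the order of the loss on $\ell_s$ fronts and show that the curvature threshold is sharp (Theorem 2).
- We extend the comparison to the regularized problem, where the competitor is any joint sampler with the same KL budget (Theorem 3).

## 2 Related work

We review comparisons between independent and coordinated sampling, and then the ideas behind our proofs.

**Independent and coordinated sampling.**

*Correlation gaps.* For monotone submodular functions, independence costs at most a factor $e/(e-1)$ (Calinescu et al., 2007; Agrawal et al., 2012). Coverage functions attain this factor asymptotically, even when only pairwise independence is required (Ramachandra, 2026). To our knowledge, it was the best bound uniform in $n$ for the fronts considered here.

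*Optimal finite sets.* Hypervolume-optimal sets are well understood for two objectives (Auger et al., 2009). Already for three, the regular grid on a linear front can be suboptimal (Shang et al., 2021). Our arguments need no description of the optimal set.

*Random codes and alignment.* Random quantizers approach the optimal distortion when the codebook size and then the dimension tend to infinity (Zador, 1982). For a scalar reward, best-of-$N$ selection and KL-constrained fine-tuning are asymptotically equivalent in product models (Yang et al., 2024). Our results concern a set-level reward and take no limit in $n$.

**Methodological foundations.** Emmerich et al. (2011) showed that bi-objective expected hypervolume improvement increases with predictive variance. Trappler (2026) studies the effect of covariance between objectives. Lemma 1 is an elementary form of the variance effect. Lemma 2 starts from the telescoping argument used in Poisson approximation (Le Cam, 1960). Constrained random walks that freeze coordinates are familiar from discrepancy theory (Lovett and Meka, 2015). Lemma 4 is an approximate analogue of the inequality of Harris (1960), which fails for random subsets of fixed size.

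## 3 The price of independence

We first define the price of independence (Section 3.1) and show that it vanishes on regular fronts (Section 3.2). We then find its order on $\ell_s$ fronts (Section 3.3) and add the pretrained model (Section 3.4). Proofs are in Appendix A.

### 3.1 Expected hypervolume and the best finite set

Let $M\ge2$, and translate the reference point to the origin. Let $K\subset(0,\infty)^M$ be the set of positive vectors dominated by the objective vector of some design. We assume that $K$ is nonempty and bounded. For a finite set $A$ and a distribution $p$ on $K$, write

$$
\mathrm{HV}(A)=\mathrm{Leb}_M\Big(\bigcup_{a\in A}[0,a]\Big),\qquad
F_n(p)=\mathbb E_{X_{1:n}\sim p^{\otimes n}}\,\mathrm{HV}(\{X_1,\dots,X_n\}).
$$

As in Guevara et al. (2026), Tonelli's theorem gives

$$
F_n(p)=\int_{u\succeq0}\big[1-\big(1-p\{x:x\succeq u\}\big)^n\big]\,du, \tag{1}
$$

so $F_n$ is concave. Define

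$$
H_n=\sup_{A\subseteq K,\ |A|\le n}\mathrm{HV}(A),\qquad I_n=\sup_pF_n(p),\qquad
\pi(K)=\sup_{n\ge1}\Big(1-\frac{I_n}{H_n}\Big).
$$

We call $\pi(K)$ the *price of independence*. Approximation by empirical measures shows that finitely supported $p$ suffice in $I_n$. Both $H_n$ and $I_n$ therefore equal their counterparts over designs.

Sampling uniformly from $A$ shows that $\pi(K)\le1/e$. This cannot be improved in general. If the only designs have objective vectors $(t^j,t^{-j})$ for $j=1,\dots,n$, then $I_n/H_n\to1-(1-1/n)^n$ as $t\to\infty$.

### 3.2 The price vanishes on regular fronts

We measure smoothness in logarithmic coordinates, so that it does not depend on the units of the objectives. A *gauge* is a smooth function $\phi:\mathbb R^M\to\mathbb R$, with bounded derivatives of every positive order, such that

$$
\partial_i\phi\ge0,\qquad \phi(y+t\mathbf 1)=\phi(y)+t .
$$

For $\Lambda\ge1$, a *basic $(k,\Lambda)$-set* has the form

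$$
\{x:\phi_j(\log x)\le0\ \text{ for } j=1,\dots,k\},
$$

where each $\phi_j$ is a gauge with $\sum_i|\partial_{ii}\phi_j|\le\Lambda$. We call $K$ *$(k,\Lambda)$-regular* if it is a union of any number of such sets. Its front need not be convex or connected.

For example, let $P$ be a positive combination of monomials with nonnegative real exponents and total degree $s\ge1$. The constraint $P(x)\le1$ has the gauge $\phi(y)=s^{-1}\log P(e^y)$, which satisfies $0\le\partial_{ii}\phi\le s\,\partial_i\phi$. Since $\sum_i\partial_i\phi=1$, we may take $\Lambda=s$. In particular, $k$ linear resource constraints define a $(k,1)$-regular set.

**Theorem 1 (Vanishing price of independence).** *There is an absolute constant $C$ with the following property. If $K$ is $(k,\Lambda)$-regular and*

$$
\varepsilon:=\frac{\Lambda}{M}+\sqrt{\frac{k\log M}{M}}\le\frac12,
$$

*then $\pi(K)\le C\varepsilon\log^2(1/\varepsilon)$.*

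The bound holds for every $n$, including set sizes at which the dominated boxes overlap heavily.

Every problem is close to a regular one. For $s\ge1$, let

$$
K_s=\Big\{x\in(0,\infty)^M:\sum_ix_i^s\le M\Big\}.
$$

The union of the coordinatewise products $a\odot K_s$ over $a\in K$ is $(1,s)$-regular, and it lies between $K$ and $M^{1/s}K$. With $s=\sqrt M$, a relative change of $O(M^{-1/2}\log M)$ per objective therefore gives any problem a vanishing price.

### 3.3 The exact order on $\ell_s$ fronts

The sets $K_1$ and $K_2$ have linear and spherical fronts. For these and the other sets $K_s$, we obtain matching bounds.

**Theorem 2 (Sharp rate).**

*(a) For each $s\ge1$ there is a constant $C_s$ such that $\pi(K_s)\le C_s\log^2M/M$ for all $M\ge2$.*

*(b) As $s/M\to0$, uniformly in $s\ge1$,*

$$
\pi(K_s)\ \ge\ 1-\frac{I_2}{H_2}\ \ge\ (1-o(1))\,\frac sM\log^2\frac Ms .
$$

Thus $\pi(K_s)=\Theta(\log^2M/M)$ for fixed $s$. Theorem 1 and part (b) also give, for a small absolute constant $c_0$,

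$$
\pi(K_s)=\Theta\Big(\frac sM\log^2\frac Ms\Big)\qquad\text{when }\sqrt{M\log M}\le s\le c_0M .
$$

The curvature term in Theorem 1 is therefore optimal, including its logarithms. In particular, the price need not vanish when $\Lambda$ is proportional to $M$.

Regularity is measured from the reference point, and this matters.

**Proposition 1 (Effect of the reference point).** *Let the attainable objective vectors be $\{r\succeq0:\sum_ir_i\le1\}$. With reference point $0$, the price is $\Theta(\log^2M/M)$. With reference point $-\sqrt M\,\mathbf 1$, it tends to $1/e$.*

### 3.4 Fine-tuning against inference-time search

We model a search procedure as an arbitrary joint law of $(X_1,\dots,X_n)$. Its *KL budget* is $D_{\mathrm{KL}}(\bar p\Vert p_0)$, where $\bar p$ is the average of its marginals and $p_0$ is the pretrained distribution. For instance, any rule that keeps $n$ out of $N$ draws from $p_0$ has $\bar p\le(N/n)p_0$, so its budget is at most $\log(N/n)$.

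**Theorem 3 (Amortization at equal KL).** *Let $K$ be a basic $(k,\Lambda)$-set with $\varepsilon\le1/2$ whose gauges satisfy $|\partial_{ii}\phi_j|\le\Lambda\,\partial_i\phi_j$. Suppose that under $p_0$ the vector $\log X$ has density $e^{-V}$ on $\log K$, where $V$ is smooth on $\mathbb R^M$ and $|\partial_iV|,|\partial_{ii}V|\le\kappa$ for all $i$.*

*For every $n$, every $R>0$ and every search procedure with budget at most $R$, there is a distribution $q$ with $D_{\mathrm{KL}}(q\Vert p_0)\le R$ and*

$$
F_n(q)\ \ge\ \Big[1-C\Big(1+\frac{\kappa+\Lambda}{R}\Big)\varepsilon\log^2\frac1\varepsilon\Big]\ \mathbb E\,\mathrm{HV}(\{X_1,\dots,X_n\}),
$$

*where $C$ is an absolute constant.*

The uniform distribution on $K$ satisfies the assumption with $\kappa=1$.

The theorem transfers to the design space. Passing to objective vectors cannot increase KL divergence, and tilting the pretrained model by $dq/dp_0$ realizes $q$ at the same divergence.

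Now let $p^\star$ maximize $F_n(p)-\alpha D_{\mathrm{KL}}(p\Vert p_0)$ for $\alpha>0$. This is the limit of exact HVFT. It also maximizes $F_n$ under the budget $R=D_{\mathrm{KL}}(p^\star\Vert p_0)$. For that budget, the conclusion of Theorem 3 therefore holds with $q=p^\star$, against all search procedures at once.

## 4 Discussion

Finding the best $n$-point set is a nonconvex problem. On regular fronts, Theorem 1 identifies its value, up to a factor $1+o(1)$, with that of the concave problem underlying HVFT. This also gives a certificate. If $f_{n,p}$ is the marginal hypervolume reward, that is, the first variation of $F_n$, then concavity yields

$$
(1-\pi(K))\,H_n\le F_n(p)+\sup_xf_{n,p}(x)-\mathbb E_pf_{n,p}.
$$

A generator whose reward cannot be improved much is thus nearly optimal among all sets of the same size.

The results have limitations. Our constants are large, so the bounds are not informative for the two to five objectives in the experiments of Guevara et al. (2026). They concern optimal distributions and do not account for errors in neural training. For general regular fronts with fixed $k$ and $\Lambda$, we locate the worst-case price only between $M^{-1}$ and $M^{-1/2}$, up to logarithms.

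## 5 Conclusion

Independent sampling can lose a constant fraction of the optimal hypervolume. On regular fronts with many objectives, this loss vanishes uniformly in the set size. For smooth pretrained models it also vanishes at a fixed KL budget. On linear and spherical fronts, its order is exactly $\log^2M/M$.

## A Theory

Appendix A.1 shows that diffuse independent points can be merged into one sampler. Appendix A.2 constructs such points and proves Theorem 1. Appendix A.3 bounds their KL cost and proves Theorem 3. Appendices A.4 and A.5 prove Theorem 2(a), and Appendix A.6 proves the lower bounds.

We write $v(x)=\prod_ix_i$, and $x\wedge x'$ for the coordinatewise minimum. Then

$$
v(x\wedge x')=\sqrt{v(x)v(x')}\;e^{-\|\log x-\log x'\|_1/2}. \tag{2}
$$

The constant $C$ may change from line to line. It is absolute except in Appendix A.5, where it depends on $s$.

### A.1 Marginal rewards and merging

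A *marginal reward* is a function $W(x)=\int_{[0,x]}w(u)\,du$, where $w$ takes values in $[0,1]$ and is nondecreasing in every coordinate. The hypervolume contribution of $x$ to a background set has this form, with $w$ the indicator of the undominated region.

**Lemma 1.** *A marginal reward is nondecreasing and convex in each coordinate, and*

$$
W(x\wedge x')\le\sqrt{W(x)W(x')}\;e^{-\|\log x-\log x'\|_1/2}.
$$

*Proof.* As a function of $x_i$, $W$ is the integral of a nonnegative nondecreasing function. This proves the first claim.

The ratio $W(x)/v(x)=\int_{[0,1]^M}w(t\odot x)\,dt$ is nondecreasing in $x$. Its value at $x\wedge x'$ is therefore at most the geometric mean of its values at $x$ and $x'$. Now apply (2). ∎

For a positive random vector $X$ with an independent copy $X'$, define its *self-overlap*

$$
\rho(X)=\big(\mathbb E\,e^{-\|\log X-\log X'\|_1}\big)^{1/2}.
$$

**Lemma 2 (Merging).** *Let $X_1,\dots,X_n$ be independent bounded positive random vectors with $\rho(X_a)\le\rho$. Let $\bar p$ be the average of their laws. Then*

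$$
F_n(\bar p)\ge(1-\rho/2)\,\mathbb E\,\mathrm{HV}(\{X_1,\dots,X_n\}).
$$

*Proof.* Put $h_a(u)=\Pr(X_a\succeq u)$. The expected hypervolume on the right is $H=\int[1-\prod_a(1-h_a)]$. By (1), $F_n(\bar p)\ge\int[1-\prod_ae^{-h_a}]$. Telescoping gives

$$
\prod_ae^{-h_a}-\prod_a(1-h_a)=\sum_a(e^{-h_a}-1+h_a)\,w_a\le\frac12\sum_ah_a^2w_a,
$$

where $w_a=\prod_{a'<a}e^{-h_{a'}}\prod_{a'>a}(1-h_{a'})$.

Each $w_a$ is nondecreasing, so it defines a marginal reward $W_a$. Lemma 1 and the Cauchy–Schwarz inequality give

$$
\int h_a^2w_a=\mathbb E\,W_a(X_a\wedge X_a')\le\rho\,\mathbb E\,W_a(X_a)=\rho\int h_aw_a .
$$

Finally,

$$
\sum_ah_aw_a\le\sum_ah_a\prod_{a'>a}(1-h_{a'})=1-\prod_a(1-h_a).
$$

Hence $H-F_n(\bar p)\le\rho H/2$. ∎

### A.2 Diffusing a point inside a regular set

Fix a bounded basic set $K'$ with gauges $\phi_1,\dots,\phi_k$. The assumption $\varepsilon\le1/2$ implies $k\le M$. Set

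$$
b=4\log\frac1\varepsilon,\qquad T=\frac{b^2}{M^2},\qquad \tau=\frac{100k}{M},\qquad \delta=\frac{\Lambda T}2+\sqrt{8\tau T\log M}.
$$

Then $M\delta\le C\varepsilon b^2$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$. Define

$$
g_i=\sum_j\partial_i\phi_j,\qquad \eta_i=\chi(g_i/\tau),\qquad \sigma_i=\eta_i\prod_j\chi(\phi_j/\delta).
$$

The factor $\eta_i$ freezes coordinates that strongly affect a constraint. The product stops the motion just outside $K'$.

For $x\in K'$ and a standard Brownian motion $B$ in $\mathbb R^M$, let

$$
dY_i=\sigma_i(Y)\,dB_i,\qquad Y(0)=\log x,\qquad X=\exp\big(Y(T)-2\delta\mathbf 1\big). \tag{3}
$$

The coefficients are bounded and have bounded derivatives, so the solution exists and is pathwise unique.

**Lemma 3.** *The random vector $X$ has the following properties.*

1. *$X\in K'$ almost surely.*
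2. *$\mathbb E\,W(e^{2\delta}X)\ge W(x)$ for every marginal reward $W$.*
3. *The event $\mathcal E$ that $\phi_j(Y(t))>\delta$ for some $j$ and some $t\le T$ has probability at most $1/M$.*
4. *$\rho(X)\le C\varepsilon$.*

*Proof.* (1) All coefficients vanish where $\max_j\phi_j\ge2\delta$. By uniqueness, the process stops if it reaches this set. Hence $\phi_j(Y(t)-2\delta\mathbf 1)\le0$ for all $j$ and $t$.

(2) By Lemma 1, the continuous function $y\mapsto W(e^y)$ is convex in each coordinate. Its convolution with a compactly supported mollifier is smooth and has nonnegative pure second derivatives. The generator $\frac12\sum_i\sigma_i^2\partial_{ii}$ contains no mixed derivatives. By Itô's formula, the mollified function of $Y(t)$ is a local submartingale. It is bounded, since $e^{Y(t)}\in e^{2\delta}K'$, so it is a submartingale. Bounded convergence removes the mollifier.

(3) The process $\phi_j(Y(t))$ starts at a nonpositive value and has drift at most $\Lambda/2$. Where $\sigma_i\ne0$, we have $\partial_i\phi_j\le2\tau$. Since $\sum_i\partial_i\phi_j=1$, its quadratic variation up to time $T$ is at most $2\tau T$.

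By the exponential martingale inequality, its martingale part reaches $\sqrt{8\tau T\log M}$ by time $T$ with probability at most $M^{-2}$. Take a union bound over $j$.

(4) Let $N_i(t)=\int_0^t(1-\eta_i(Y))\,dB_i$. Outside $\mathcal E$,

$$
Y(T)=\log x+B(T)-N(T).
$$

Since $\sum_ig_i=k$, at most $M/100$ indices have $\eta_i\ne1$ at any time. Thus $\mathbb E\|N(t)\|_2^2\le Mt/100$, and Itô's formula gives

$$
\|N(T)\|_2^2\le\frac{MT}{100}+2\sum_i\int_0^TN_i(1-\eta_i)\,dB_i .
$$

The last term has mean zero and variance at most $MT^2/50$. By Chebyshev's inequality, $\|N(T)\|_2^2\le MT/50$ except with probability $200/M$. In that case $\|N(T)\|_1\le b/\sqrt{50}<0.15\,b$.

For an independent copy $B'$, the variable $\|B(T)-B'(T)\|_1$ has mean $2b/\sqrt\pi>1.1\,b$ and variance at most $2b^2/M$. It is therefore at least $0.8\,b$ except with probability $C/M$.

Together with (3), these estimates give $\|\log X-\log X'\|_1\ge b/2$ except with probability $C/M$. Hence $\rho(X)^2\le\varepsilon^2+C/M\le C\varepsilon^2$. ∎

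**Proof of Theorem 1.** Let $x_1,\dots,x_n\in K$. For each $x_a$, choose a basic subset of $K$ that contains it and run the diffusion (3). Use independent Brownian motions, and call the results $X_a$.

Replace the points $x_a$ by $e^{2\delta}X_a$ one at a time. Given the other points, hypervolume is a constant plus a marginal reward of the point being replaced. By part 2 of Lemma 3, no replacement lowers its expectation. Hypervolume is homogeneous of degree $M$, so

$$
\mathbb E\,\mathrm{HV}(\{X_1,\dots,X_n\})\ge e^{-2M\delta}\,\mathrm{HV}(\{x_1,\dots,x_n\}).
$$

The average law $p$ of the $X_a$ is concentrated on $K$. Lemma 2 and part 4 of Lemma 3 give

$$
F_n(p)\ge(1-C\varepsilon b^2)\,\mathrm{HV}(\{x_1,\dots,x_n\}). \tag{4}
$$

Taking the supremum over the points proves the theorem. ∎

### A.3 The KL cost of diffusion

**Proof of Theorem 3.** Since $K$ is basic, the diffusion (3) defines a single Markov kernel on $K$. Let $q_1$ be the image of $\bar p$ under this kernel. Apply (4) to each outcome of the search procedure and average. Jensen's inequality in (1) gives

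$$
F_n(q_1)\ge(1-C\varepsilon b^2)\,\mathbb E\,\mathrm{HV}(\{X_1,\dots,X_n\}). \tag{5}
$$

We next bound $D_{\mathrm{KL}}(q_1\Vert p_0)$, working in logarithmic coordinates. An SDE whose coefficients have bounded derivatives of all orders generates a flow of diffeomorphisms, and its Jacobian solves the linearized SDE (Kunita, 1990, Chapter 4). Thus, given $B$, the map $\Theta:Y(0)\mapsto Y(T)-2\delta\mathbf 1$ is a diffeomorphism.

The Jacobian matrix satisfies $dJ=\sum_iA_iJ\,dB_i$ with $A_i=e_i(\nabla\sigma_i)^{\!\top}$. We have $\operatorname{tr}A_i=\partial_i\sigma_i$ and $\operatorname{tr}A_i^2=(\partial_i\sigma_i)^2$. Itô's formula therefore gives

$$
-\mathbb E\log\det D\Theta=\frac12\,\mathbb E\int_0^T\sum_i(\partial_i\sigma_i)^2\,dt .
$$

By assumption $|\partial_ig_i|\le\Lambda g_i$. Along the path, this implies

$$
|\partial_i\sigma_i|\le4\Lambda+\frac{2\eta_ig_i}{\delta}\,\mathbf 1_{\mathcal E}.
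$$

Also $\sum_i\eta_i^2g_i^2\le2\tau k$. Part 3 of Lemma 3 now yields

$$
-\mathbb E\log\det D\Theta\le16\Lambda^2MT+\frac{8\tau kT}{\delta^2M}\le C\Lambda\varepsilon b^2 .
$$

Another application of Itô's formula gives, for every starting point $y$,

$$
\mathbb E[V(\Theta y)-V(y)]\le\kappa MT/2+2\kappa M\delta\le C\kappa\varepsilon b^2 .
$$

For fixed $B$, the change-of-variables formula reads

$$
D_{\mathrm{KL}}(\Theta_\#\bar p\Vert p_0)=D_{\mathrm{KL}}(\bar p\Vert p_0)+\mathbb E_{y\sim\bar p}\big[V(\Theta y)-V(y)-\log\det D\Theta(y)\big].
$$

Average over $B$ and use the convexity of KL divergence. We obtain $D_{\mathrm{KL}}(q_1\Vert p_0)\le R+\Delta$, where $\Delta=C(\kappa+\Lambda)\varepsilon b^2$.

Finally, let $q=(Rq_1+\Delta p_0)/(R+\Delta)$. Convexity gives $D_{\mathrm{KL}}(q\Vert p_0)\le R$. Since $F_n$ is concave and nonnegative, $F_n(q)\ge\frac{R}{R+\Delta}F_n(q_1)$. Combining this with (5) completes the proof. ∎

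### A.4 A correlation inequality for subsets of fixed size

The term of order $M^{-1/2}$ in Theorem 1 comes from fluctuations normal to the front. To remove it, we will raise a fixed number of coordinates and lower the others. The coordinates are then negatively correlated, and separate convexity no longer applies. The next lemma takes its place.

Let $e_1,\dots,e_N$ be subsets of a set $G$ of size $g$. For a uniformly random $m$-subset $S_m\subseteq G$, put

$$
p_a(m)=\Pr(e_a\subseteq S_m),\qquad Q(m)=\Pr(\exists a:\ e_a\subseteq S_m),\qquad \widetilde Q(m)=1-\prod_a\big(1-p_a(m)\big).
$$

If elements were included independently, Harris's inequality would give $Q\le\widetilde Q$.

**Lemma 4.** *For every integer $\ell\ge1$, with $m_*=\lfloor g/2\rfloor$,*

$$
\sum_{m=0}^{m_*}\big[Q(m)-(1+2^{1-\ell})\,\widetilde Q(m)\big]_+\le\ell\,Q(m_*).
$$

*Proof.* Reveal $G$ in a uniformly random order $\omega$, and let $S_m$ be the first $m$ elements. For each $a$, let $\tau_a$ be the first time $t\ge0$ at which at most $\ell$ elements of $e_a$ are missing. Rank the sets by $\tau_a$, breaking ties by index, and write $\tau_{(j)}$ for the $j$th of these times.

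Let $T_j$ be the time at which the set of rank $j$ is completed. Take further independent uniform orders $\omega_1,\dots,\omega_N$. Let $\widetilde T_j$ be the completion time of the same set if, after time $\tau_{(j)}$, the remaining elements were revealed in the order $\omega_j$. Put $T=\min_jT_j$ and $\widetilde T=\min_j\widetilde T_j$. Then $Q(m)=\Pr(T\le m)$.

*Step 1: comparing $\widetilde T$ with $\widetilde Q$.* Fix $m\le m_*$. Let $P_a$ be the conditional probability of $e_a\subseteq S_m$ given the history up to time $\tau_a$. Then $\mathbb EP_a=p_a(m)$. Conditioning on $\omega$ shows that

$$
\Pr(\widetilde T>m)=\mathbb E\prod_a(1-P_a).
$$

If $|e_a|\le\ell$, then $P_a=p_a(m)$ is deterministic. Otherwise exactly $\ell$ elements are missing at time $\tau_a$, so $P_a\le(m/g)^\ell\le2^{-\ell}$. In this case $1-P_a\ge e^{-\lambda P_a}$, where $\lambda=1+2^{1-\ell}$. Jensen's inequality gives

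$$
\Pr(\widetilde T>m)\ge\prod_{|e_a|\le\ell}(1-p_a(m))\prod_{|e_a|>\ell}e^{-\lambda p_a(m)}\ge(1-\widetilde Q(m))^\lambda .
$$

Hence $\Pr(\widetilde T\le m)\le\lambda\widetilde Q(m)$.

*Step 2: replacing one set.* Let $V_j=\min_{l>j}T_l$, with $V_N=\infty$. Let $\mathcal G_j$ be generated by the history up to the stopping time $\tau_{(j)}$ and by $\omega_1,\dots,\omega_{j-1}$. It determines the first $j$ sets, the collection of later sets, and $\widetilde T_1,\dots,\widetilde T_{j-1}$.

Given $\mathcal G_j$, the unrevealed elements are in uniform order. Moreover, $\widetilde T_j$ has the same conditional law as $T_j$ and is conditionally independent of $V_j$. We claim that

$$
\Pr(T_j\le m,\ V_j>m\mid\mathcal G_j)\le\Pr(\widetilde T_j\le m,\ V_j>m-\ell\mid\mathcal G_j). \tag{6}
$$

Suppose that $\ell'\le\ell$ elements of the $j$th set are missing. We may assume $m-\ell'\ge\tau_{(j)}$, since otherwise the left side is zero. Sample $S_{m-\ell'}$ given $\mathcal G_j$, adjoin the missing elements, and add uniformly random elements until the size is $m$. By symmetry, the result has the law of $S_m$ given $\mathcal G_j$ and $T_j\le m$. If it contains no later set, then neither does $S_{m-\ell'}$. Thus

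$$
\Pr(V_j>m\mid T_j\le m,\ \mathcal G_j)\le\Pr(V_j>m-\ell\mid\mathcal G_j),
$$

which proves (6).

*Step 3: summing the errors.* Let $j(m)=\min\{j:\widetilde T_j\le m\}$ when this exists. Replace $T_j$ by $\widetilde T_j$ for $j=1,\dots,N$ in turn. The $j$th replacement increases the probability that all times exceed $m$ by

$$
\mathbb E\Big[\mathbf 1\{\widetilde T_l>m\text{ for all }l<j\}\,\big(\mathbf 1\{T_j\le m\}-\mathbf 1\{\widetilde T_j\le m\}\big)\,\mathbf 1\{V_j>m\}\Big].
$$

By (6), this is at most $\Pr\big(j(m)=j,\ m-\ell<V_j\le m\big)$. Summing over $j$ and using Step 1 gives

$$
Q(m)-\lambda\widetilde Q(m)\le\Pr\big(j(m)\text{ exists and }0\le m-V_{j(m)}<\ell\big).
$$

As $m$ increases, $j(m)$ and $V_{j(m)}$ can only decrease. So $m-V_{j(m)}$ is strictly increasing once it is finite, and the last event occurs for at most $\ell$ values of $m$. It occurs for no $m\le m_*$ unless $T\le m_*$. Summing over $m$ proves the lemma. ∎

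### A.5 The upper bound on $\ell_s$ fronts

**Proof of Theorem 2(a).** We may assume that $M$ is large in terms of $s$. In the coordinates $z_i=x_i^s$, the set $K_s$ is the simplex $\sum_iz_i\le M$, and volume becomes

$$
\mu(dz)=\prod_i s^{-1}z_i^{1/s-1}\,dz_i .
$$

Throughout this proof, $\mathrm{HV}$ denotes dominated $\mu$-measure. The point $\mathbf 1$ shows that $H_n\ge1$. We will use the following scaling fact.

**(S)** Points with coordinate sums at most $M+t$ become feasible when divided by $1+t/M$. This divides their hypervolume by at most $e^t$.

Set

$$
c=\tfrac12(4e)^{-2s},\qquad b=420\,s\log M,\qquad \beta=\frac bM,\qquad \ell=\lceil2(b/c+\log M)\rceil .
$$

Then $b\le\ell\le C\log M$. We show that $I_n\ge(1-C\ell^2/M)H_n$.

*Step 1: preparing the set.* The density of $\mu$ is unbounded near zero when $s>1$, so we will perturb only coordinates above certain thresholds.

Let $Z$ be the part of the simplex where more than $M/2$ coordinates are at most $2c$. On any subset of the coordinates, the measure of $\{\sum_i z_i\le M\}$ is at most $e^M$, because

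$$
\int_0^\infty e^{-z}s^{-1}z^{1/s-1}\,dz=\Gamma(1+1/s)\le1 .
$$

Summing over the possible sets of small coordinates gives $\mu(Z)\le2^Me^M(2c)^{M/(2s)}=2^{-M}$.

Take a feasible set $A$ with $|A|\le n$ and $\mathrm{HV}(A)\ge(1-1/M)H_n$. Let $D$ be its dominated region. For $u\in D$, let $a(u)$ be the first point of $A$ that dominates $u$, in some fixed order.

Draw independent thresholds $c_i$ uniformly from $[c,2c]$, and define

$$
G(z)=\{i:z_i>c_i\},\qquad J(z)=\{i:c_i<z_i\le c_i+\beta\}.
$$

For fixed $z$, the size $|J(z)|$ is a sum of independent indicators with total mean at most $b/c$. Hence $\Pr(|J(z)|>\ell)\le2^{-\ell}e^{b/c}\le1/M$. By Fubini's theorem, we can fix the thresholds so that

$$
D_0=\{u\in D\setminus Z:\ |J(u)|\le\ell,\ |J(a(u))|\le\ell\}
\quad\text{has}\quad \mu(D_0)\ge(1-4/M)H_n .
$$

Delete from $A$ every point with $|J(a)|>\ell$ or $|G(a)|<M/2$. In each remaining point, raise $a_i$ to $c_i+\beta$ for $i\in J(a)$. Every $u\in D_0$ has $|G(u)|\ge M/2$, so the new set $A$ still dominates $D_0$. Its points satisfy

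$$
\sum_ia_i\le M+\ell\beta,\qquad a_i\ge c_i+\beta\ \text{ for } i\in G(a).
$$

Let $\theta_0=\frac12-\frac1b$. For $\theta\in[\theta_0,\frac12]$ and $S\subseteq\{1,\dots,M\}$, define

$$
\xi_i=\beta(\mathbf 1\{i\in S\}-\theta),\qquad a^{\theta,S}_i=a_i+\xi_i\,\mathbf 1\{i\in G(a)\}.
$$

This perturbation preserves $G(a)$.

For each set $G$ of size $g\ge M/2$, let $U_G=\{u:G(u)=G\}$. All sums over $G$ below range over these sets. For $u\in U_G$, the point $a^{\theta,S}$ can dominate $u$ only if $G\subseteq G(a)$. The coordinates in $G(a)\setminus G$ then impose no condition. So the event $a^{\theta,S}\succeq u$ is either impossible or has the form $e_a\subseteq S$ for some $e_a\subseteq G$.

Let $m=\lfloor\theta g\rfloor$. Write $E_G(\theta)$ for the expected measure dominated inside $U_G$ when all points share one uniform $m$-subset $S\subseteq G$. Write $\widetilde E_G(\theta)$ for the same quantity when each point draws its own subset independently.

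*Step 2: a shared perturbation nearly preserves volume.* We claim that, for every $\theta$,

$$
\sum_GE_G(\theta)\ge(1-C\ell^2/M)\,\mu(D_0). \tag{7}
$$

Define $\psi:U_G\to U_G$ by

$$
\psi_i(u)=u_i+\xi_i\min\{1,(u_i-c_i)/\beta\}\quad\text{for } i\in G,\qquad \psi_i(u)=u_i\quad\text{otherwise}.
$$

Each coordinate map is strictly increasing, and $u\preceq a$ implies $\psi(u)\preceq a^{\theta,S}$. The Jacobian of $\psi$ with respect to $\mu$ is

$$
\mathcal J(u)=\prod_{i\in J(u)}\Big(1+\frac{\xi_i}\beta\Big)\prod_{i\in G}(1+\lambda_i\xi_i)^{1/s-1},
\qquad \lambda_i=\frac{\min\{1,(u_i-c_i)/\beta\}}{u_i}\in[0,1/c].
$$

It suffices to show that $\mathbb E\,\mathcal J(u)\ge1-C\ell^2/M$ for $u\in D_0\cap U_G$.

Condition on $S\cap J(u)$. The variables $\xi_i$ with $i\in G\setminus J(u)$ are exchangeable, and their sum has absolute value at most $(\ell+1)\beta$. The conditional mean of $\sum_{i\in G}\lambda_i\xi_i$ is therefore at most $(2\ell+1)\beta/c$. We also have $(1+t)^{1/s-1}\ge e^{-(1-1/s)t}$. By Jensen's inequality, the second product has conditional mean at least $e^{-(2\ell+1)\beta/c}$.

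The first product is nonnegative. It would have mean $1$ if indices belonged to $S$ independently with probability $\theta$. Expose the at most $\ell$ indices of $J(u)$ one at a time. At each step, inclusion has conditional probability at least $\theta-(\ell+1)/g$, and exclusion at least $1-\theta-\ell/g$. So each outcome has at least $(1-C\ell/M)^\ell$ times its probability under independence. The first product therefore has mean at least $1-C\ell^2/M$, and (7) follows.

*Step 3: from shared to independent perturbations.* Let $\theta$ be uniform on $[\theta_0,\frac12]$. We claim that

$$
\mathbb E_\theta\sum_GE_G(\theta)\le(1+2^{1-\ell})\,\mathbb E_\theta\sum_G\widetilde E_G(\theta)+\frac{C\ell^2}{M}H_n. \tag{8}
$$

For $u\in U_G$, put $u'=u+(\theta-\theta_0)\beta\mathbf 1_G$. Then $u'\in U_G$, and $a^{\theta,S}\succeq u$ if and only if $a^{\theta_0,S}\succeq u'$. Each coordinate moves by at most $1/M$, so the density of $\mu$ at $u$ is at most $e^{1/c}$ times its density at $u'$.

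For fixed $u'$, the events $a^{\theta_0,S}\succeq u'$ define a family of sets $e_a\subseteq G$ that does not depend on $\theta$. Let $Q_{u'}$ and $\widetilde Q_{u'}$ be the functions of Lemma 4 for this family. Then

$$
E_G(\theta)-(1+2^{1-\ell})\widetilde E_G(\theta)\le e^{1/c}\int_{U_G}\big[Q_{u'}(m)-(1+2^{1-\ell})\widetilde Q_{u'}(m)\big]_+\,\mu(du').
$$

Each value of $m=\lfloor\theta g\rfloor$ has probability at most $b/g\le2b/M$. By Lemma 4, the average of the right side over $\theta$ is at most

$$
e^{1/c}\,\frac{2b\ell}{M}\int_{U_G}Q_{u'}(\lfloor g/2\rfloor)\,\mu(du').
$$

It remains to sum these integrals over $G$. Let $S$ now be uniform among all subsets of $\{1,\dots,M\}$. Then $|S\cap G|\ge\lfloor g/2\rfloor$ with probability at least $1/2$. Since $Q_{u'}$ is nondecreasing,

$$
\sum_G\int_{U_G}Q_{u'}(\lfloor g/2\rfloor)\,\mu(du')\le2\,\mathbb E\,\mathrm{HV}(\{a^{\theta_0,S}:a\in A\}).
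$$

This hypervolume is concave in each $\xi_i\in[-\beta,\beta]$ separately. Indeed, on a line parallel to the $i$th axis, the dominated measure is either constant in $\xi_i$ or equal to $(a_i+\xi_i)^{1/s}$ for one fixed point $a$. The reason is that the perturbation preserves the order of the $i$th coordinates.

The $\xi_i$ are now independent with mean $\beta/b=1/M$. By Jensen's inequality, the expected hypervolume is at most its value at $\xi_1=\dots=\xi_M=1/M$. By (S), that value is at most $e^{\ell\beta+1}H_n\le e^2H_n$. This proves (8).

*Step 4: one sampler for all the regions $U_G$.* We claim that, for every $\theta$,

$$
\sum_G\widetilde E_G(\theta)\le(1+C\ell^2/M)\,I_n. \tag{9}
$$

For each $a\in A$, independently draw a uniform subset $S_a\subseteq G(a)$ of size $\lceil\theta|G(a)|\rceil$. Let $e\subseteq G\subseteq G(a)$. A uniform $m$-subset of $G$ contains $e$ with probability zero if $|e|>m$. Otherwise this probability is

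$$
\prod_{j=0}^{|e|-1}\frac{m-j}{g-j}\le\prod_{j=0}^{|e|-1}\frac{\theta g-j}{g-j}\le\Pr(e\subseteq S_a),
$$

because $(\theta g-j)/(g-j)$ is nondecreasing in $g$. Hence

$$
\sum_G\widetilde E_G(\theta)\le\mathbb E\,\mathrm{HV}(\{a^{\theta,S_a}:a\in A\}).
$$

These random points have coordinate sums at most $M+(\ell+1)\beta$.

We now bound their self-overlap. For an independent copy $S_a'$, the size $|S_a\setminus S_a'|$ is hypergeometric with mean at least $2|G(a)|/9\ge M/9$. By Hoeffding's inequality for sampling without replacement (Hoeffding, 1963), $|S_a\triangle S_a'|\ge M/5$ except with probability $e^{-\Omega(M)}$.

At most $M/10$ coordinates of $a$ exceed $20$. So on this event, the two perturbed points differ by $\beta$ in at least $M/10$ coordinates where both are at most $21$. In the original coordinates $x=z^{1/s}$, their logarithms are at $\ell_1$-distance at least $b/(210s)=2\log M$. The self-overlap is thus at most $C/M$. Rescaling by (S) and applying Lemma 2 proves (9), since $I_{|A|}\le I_n$.

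Combining (7), (8) and (9) gives $(1-C\ell^2/M)H_n\le(1+C\ell^2/M)I_n$. No constant depends on $n$. ∎

### A.6 Lower bounds

**Proof of Theorem 2(b).** Put $\gamma=s/M$, $L=\log(1/\gamma)$ and $t=\gamma L$. All asymptotics are as $\gamma\to0$.

*A coordinated pair.* Let $x_i^s=1+t$ on $\lfloor M/2\rfloor$ coordinates, $x_i^s=1-t$ on as many others, and $x_i=1$ on any remaining coordinate. Let $x'$ have the opposite signs. Both points are feasible.

Each box has volume at least $(1-t^2)^{1/(2\gamma)}\ge1-\gamma L^2/2$. Their intersection has volume at most $e^{-L(1-1/M)}\le2\gamma$, because $L\le\log M$. Thus

$$
H_2\ge2-(1+o(1))\gamma L^2 . \tag{10}
$$

*An independent pair.* Let $X,X'$ be independent with law $p$. We have $v\le1$ on $K_s$ by the AM–GM inequality, and

$$
2-F_2(p)=2\,\mathbb E[1-v(X)]+\mathbb E\,v(X\wedge X'). \tag{11}
$$

Fix $0<c<3/2$ and let $\mathcal A=\{x\in K_s:v(x)\ge e^{-c\gamma L^2}\}$. If $p(\mathcal A)\le1/L$, the first term in (11) is at least $(2c-o(1))\gamma L^2$.

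Suppose instead that $p(\mathcal A)>1/L$, and condition both samples on $\mathcal A$. They remain independent and identically distributed. Write $\zeta=s\log X$. Feasibility and the definition of $\mathcal A$ give

$$
\sum_i(e^{\zeta_i}-1-\zeta_i)\le-s\log v(X)\le cMt^2 .
$$

Split $\zeta=\zeta^{(1)}+\zeta^{(2)}$, where $\zeta^{(1)}$ keeps the coordinates with $|\zeta_i|\le\sqrt t$. The summand is at least $(1-o(1))\zeta_i^2/2$ on these coordinates. By convexity, it is at least $\sqrt t\,|\zeta_i|/4$ on the others. Hence

$$
\|\zeta^{(1)}\|_2^2\le(2c+o(1))Mt^2,\qquad \|\zeta^{(2)}\|_1=o(Mt).
$$

For i.i.d. real variables $U,U'$ with quantile function $\Phi$, the classical bound on the mean difference reads

$$
\mathbb E|U-U'|=2\int_0^1(2u-1)\Phi(u)\,du\le\frac2{\sqrt3}\,(\mathbb EU^2)^{1/2}.
$$

Apply it to each coordinate of $\zeta^{(1)}$ and use the Cauchy–Schwarz inequality. This gives

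$$
\mathbb E\|\zeta-\zeta'\|_1\le\big(\sqrt{8c/3}+o(1)\big)Mt .
$$

Note that $Mt/s=L$. By (2) and Jensen's inequality, the unconditioned overlap satisfies

$$
\mathbb E\,v(X\wedge X')\ge L^{-2}e^{-c\gamma L^2}\,\gamma^{\sqrt{2c/3}+o(1)}.
$$

Since $\sqrt{2c/3}<1$, this exceeds $3\gamma L^2$ for small $\gamma$.

In both cases $2-F_2(p)\ge(2c-o(1))\gamma L^2$, uniformly in $p$. Letting $c\uparrow3/2$ gives $I_2\le2-(3-o(1))\gamma L^2$. Together with (10), this yields $1-I_2/H_2\ge(1-o(1))\gamma L^2$. ∎

**Proof of Proposition 1.** The first claim is Theorem 2 with $s=1$, after rescaling.

For the second, translate and rescale so that the objective vectors become $\mathbf 1+hr$, where $h=M^{-1/2}$. Take $n=M$. The choices $r=e_1,\dots,e_M$ give $H_M\ge1+\sqrt M$.

For any $M$ vectors $r^{(a)}$, split the dominated region by the number of coordinates exceeding $1$. In each box, the part with at least two such coordinates has volume at most $e^h-1-h\le h^2$. Therefore

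$$
\mathrm{HV}\le1+h\sum_i\max_ar_i^{(a)}+Mh^2 .
$$

Let $\varphi(t)=1-(1-t)^M$, which is increasing and concave on $[0,1]$. For independent samples from one distribution,

$$
\sum_i\mathbb E\max_ar_i^{(a)}=\sum_i\int_0^1\varphi\big(\Pr(r_i>u)\big)\,du\le\sum_i\varphi(\mathbb Er_i)\le M\varphi(1/M).
$$

Hence $I_M\le2+(1-1/e+o(1))\sqrt M$. The price is thus at least $1/e-o(1)$, and it never exceeds $1/e$. ∎
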